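\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}

\title{A Short Convergence Proof for the Linearized Generalized Alternating Direction Method of Multipliers in the Multi-block Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the multi-block linearized generalized alternating direction method of multipliers (L-GADMM) of He, Zhang and Li. We cut one iteration into two halves, each of which obeys an elementary identity. When the last proximal matrix is positive semidefinite, these two identities give global convergence and the ergodic and nonergodic $\mathcal O(1/t)$ rates, with the original constants or better ones. The convergence theorem was originally stated for a class of indefinite proximal matrices, and it is false for part of that class. With one more inequality, we prove it for exactly those parameters for which it is true.
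\end{abstract}

\section{Introduction}
This paper concerns the separable convex program
\begin{equation}\label{prob}
\min\Big\{\sum_{i=1}^m\vartheta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in\cX_i,\ i=1,\dots,m\Big\},
\end{equation}
with convex functions $\vartheta_i:\R^{n_i}\to\R$, nonempty closed convex sets $\cX_i\subseteq\R^{n_i}$, matrices $A_i\in\R^{\ell\times n_i}$ and $b\in\R^\ell$.

For $m=2$ the standard method is the ADMM \cite{GM75,GM76}, which Gabay \cite{Gabay} identified with Douglas--Rachford splitting \cite{LM} on the dual problem. Eckstein and Bertsekas \cite{EB} introduced a relaxation factor $\gamma\in(0,2)$. Fang et al.\ \cite{Fang} added proximal terms and obtained $\mathcal O(1/t)$ rates. He, Zhang and Li \cite{HZL} carried this method over to $m$ blocks:
\begin{equation}\label{scheme}
\left\{
\begin{aligned}
x_j^{k+1}&=\operatorname*{argmin}_{x_j\in\cX_j}\Big\{\vartheta_j(x_j)+\frac\rho2\Big\|A_jx_j+\sum_{i\ne j}A_ix_i^k-b-\frac{y^k}\rho\Big\|^2+\frac12\|x_j-x_j^k\|_{P_j}^2\Big\},\quad j<m,\\
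r^k&=\sum_{i<m}A_ix_i^{k+1}+A_mx_m^k-b,\\
x_m^{k+1}&=\operatorname*{argmin}_{x_m\in\cX_m}\Big\{\vartheta_m(x_m)+\frac\rho2\Big\|\gamma r^k+A_m(x_m-x_m^k)-\frac{y^k}\rho\Big\|^2+\frac12\|x_m-x_m^k\|_{P_m}^2\Big\},\\
y^{k+1}&=y^k-\rho\big(\gamma r^k+A_m(x_m^{k+1}-x_m^k)\big).
\end{aligned}
\right.
\end{equation}
This is scheme (6) of \cite{HZL}, written with the residual $r^k$. Here $\rho>0$ and the $P_i$ are symmetric. Let $G$ be the block matrix with $G_{jj}=P_j$ and $G_{ij}=-\rho A_i^\top A_j$ for $i\neq j$, where $i,j<m$. The main theorem of \cite{HZL}, Theorem 3.1, asserts convergence from every starting point when
\begin{equation}\label{old}
G\succ0,\qquad P_m+\frac\rho\gamma A_m^\top A_m\succ0.
\end{equation}
Theorems 4.1 and 4.5 of that paper add an ergodic and a nonergodic rate.

The statement needs a correction. Its proof uses the positive definiteness of a matrix that has $P_m$ as a diagonal block \cite[Lemma 2.1(III)]{HZL}, and so covers only $P_m\succ0$. Under \eqref{old} alone the iterates can be unbounded (Example \ref{ex:div}). The right hypothesis is
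\begin{equation}\label{cond}
G\succ0,\qquad P_m+cA_m^\top A_m\succ0,\qquad\text{where } c=\frac{\rho(2-\gamma)}4.
\end{equation}
Condition \eqref{cond} implies \eqref{old}, and the two are equivalent when $P_m\succeq0$. We claim no novelty for the threshold. For two-block linearized schemes, the optimal bound on the proximal parameter is due to He, Ma and Yuan \cite{HMY} when $\gamma=1$, and to Jiang, Wu and Cai \cite{JWC} with relaxation.

The earlier proofs for schemes of this type follow several routes. The papers \cite{Fang,HZL} factor the iteration into a prediction and a correction and verify relations among several block matrices; see \cite{BR} for a recent form of that framework. Adona, Gon\c calves and Melo \cite{AGM} embed the two-block method in a hybrid proximal extragradient framework. Sun \cite{Sun} estimates a partial gap function, with separate formulas for $\gamma<1$ and $\gamma\ge1$. The shortest analyses of ADMM that we know reorder the updates to obtain a proximal point method \cite{BS,LY,SYZZ}. They do not cover \eqref{scheme} as they stand, because $\gamma$ does not act on the proximal centers and $P_m$ may be indefinite.

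We borrow the reordering idea, together with the Douglas--Rachford variable of \cite{Gabay,EB}, to insert a point $v^{k+1}$ between consecutive iterates $w^k$ and $w^{k+1}$. Each of the two half-steps then involves only one subdifferential, and its effect is computed by expanding squares. Three other ingredients are also known. Parallel updates can be absorbed in a proximal matrix \cite{DLPY}. A nonergodic rate follows from monotonicity of the step lengths \cite{HY}. Indefinite terms are handled by splitting the proximal matrix and comparing consecutive subgradients \cite{LST,HMY,JWC,GY}.

\medskip
\noindent\textbf{Our contribution:}
\begin{itemize}
\item For $P_m\succeq0$ we obtain both rates from the two identities of Lemma \ref{lem:half}, and for $P_m\succ0$ convergence follows from them by compactness. We need no prediction--correction factorization, no products of block matrices, no case distinction on $\gamma$ and no abstract convergence theorem.
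\item The nonergodic rate takes four lemmas and two theorems in \cite{HZL}. Here it comes from adding the same two identities in the other order. The separate cross-term estimate used for such rates in \cite{HZL,AGM} disappears, and so does an additive term in the bound.
\item One short lemma extends convergence to the whole range \eqref{cond}. For every choice of parameters satisfying \eqref{old} but not \eqref{cond}, we show that the theorem fails.
\end{itemize}

Section 2 fixes the notation. Section 3 proves global convergence and Section 4 the two rates. Section 5 contains the counterexamples, on which the proofs do not depend, and Section 6 concludes.

\section{Preliminaries}
We write $\|a\|_M^2=\ip a{Ma}$ for every symmetric matrix $M$, definite or not. Thus
\begin{equation}\label{square}
\|a\|_M^2-\|a'\|_M^2=\|a'-a\|_M^2+2\ip{a'}{M(a-a')}.
\end{equation}
Group the data as
\[
x=(x_1,\dots,x_{m-1}),\quad z=x_m,\quad A=(A_1,\dots,A_{m-1}),\quad B=A_m,\quad P=P_m,
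\]
and put $w=(x,z,y)$ and $\cW=\cX_1\times\dots\times\cX_m\times\R^\ell$. Let $f(x)=\sum_{i<m}\vartheta_i(x_i)$ on $\cX_1\times\dots\times\cX_{m-1}$ and $g(z)=\vartheta_m(z)$ on $\cX_m$, with the value $+\infty$ elsewhere. These functions are closed, proper and convex, so $\partial f$ and $\partial g$ are monotone and have closed graphs.

For $w',w\in\cW$ define
\[
\Gamma(w',w)=f(x')+g(z')-f(x)-g(z)+\ip{w'-w}{\mathcal F(w)},
\]
where $\mathcal F(w)=(-A^\top y,\,-B^\top y,\,Ax+Bz-b)$. This function is convex in $w'$. The variational inequality associated with \eqref{prob} asks for $w^*\in\cW$ such that $\Gamma(w',w^*)\ge0$ for all $w'\in\cW$. Varying one block of $w'$ at a time shows that this means
\begin{equation}\label{kkt}
A^\top y^*\in\partial f(x^*),\qquad B^\top y^*\in\partial g(z^*),\qquad Ax^*+Bz^*=b.
\end{equation}
In particular $(x^*,z^*)$ then solves \eqref{prob}. As in \cite{HZL}, the set $\cW^*$ of such points is taken to be nonempty. We make no rank assumption on the $A_i$.

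We use two quadratic forms:
\begin{align*}
\|(x,z,s)\|_\cD^2&=\|x\|_G^2+\|z\|_P^2+\frac1{\rho\gamma}\|s\|^2,\\
\|(x,z,y)\|_\cH^2&=\|(x,z,y+\rho Bz)\|_\cD^2-2\ip y{Bz}.
\end{align*}
The second is the form in which the rates of \cite{HZL} are stated; see (12) there. It goes back to \cite{Fang}.

\begin{lemma}\label{lem:H}
If \eqref{cond} holds, then $\cH\succ0$.
\end{lemma}
\begin{proof}
Completing the square in $y$ gives
\[
\|w\|_\cH^2=\|x\|_G^2+\|z\|_{P+4cB^\top B}^2+\frac1{\rho\gamma}\|y+(1-\gamma)\rho Bz\|^2.\qedhere
\]
\end{proof}

\section{Global convergence of the L-GADMM}
Sections 3 and 4 concern the following method.

\medskip
\noindent\textbf{Algorithm 1.} Choose $\rho>0$, $\gamma\in(0,2)$ and symmetric $P_1,\dots,P_m$ satisfying \eqref{cond}. From an arbitrary $w^0$, compute $w^1,w^2,\dots$ by \eqref{scheme}.
\medskip

Since $c<\rho$ and $P_j\succ0$ for $j<m$, all subproblems are strongly convex, and the iterates are well defined. For $k\ge0$ put
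\begin{equation}\label{aux}
\begin{aligned}
r^k&=Ax^{k+1}+Bz^k-b,&\qquad s^k&=y^k+\rho Bz^k,\\
\bar y^k&=y^k-\rho r^k,& d^k&=z^{k+1}-z^k,\\
p^{k+1}&=A^\top\bar y^k+G(x^k-x^{k+1}),& q^{k+1}&=B^\top y^{k+1}-Pd^k.
\end{aligned}
\end{equation}
The point that we insert between $w^k$ and $w^{k+1}$ is
\[
v^{k+1}=(x^{k+1},\,z^k,\,s^{k+1}).
\]

\begin{lemma}\label{lem:opt}
The iterates satisfy $p^{k+1}\in\partial f(x^{k+1})$, $q^{k+1}\in\partial g(z^{k+1})$ and
\begin{equation}\label{rec}
s^{k+1}=s^k-\rho\gamma r^k.
\end{equation}
\end{lemma}
\begin{proof}
Equation \eqref{rec} is the last line of \eqref{scheme}, and the inclusion for $q^{k+1}$ is the optimality condition of the $x_m$-subproblem. For $j<m$, the optimality condition of the $x_j$-subproblem provides the subgradient
\[
A_j^\top\Big(y^k-\rho r^k-\rho\sum_{i<m,\ i\ne j}A_i(x_i^k-x_i^{k+1})\Big)+P_j(x_j^k-x_j^{k+1}),
\]
which is the $j$th block of $p^{k+1}$.
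\end{proof}

The quantities \eqref{aux} make sense for any sequence $\{w^k\}$ and any vector $b$, and they depend linearly on the pair $(\{w^k\},b)$. Call such a pair a \emph{trajectory} if it satisfies \eqref{rec}. Then \emph{the difference of two trajectories is a trajectory}. The iterates form a trajectory, and so do the shifted iterates $\{w^{k+1}\}$. Any constant sequence $w=(x,z,y)$ is also one, when paired with $Ax+Bz$ in place of $b$. It has $r=0$, $\bar y=y$, $p=A^\top y$ and $q=B^\top y$.

\begin{lemma}\label{lem:half}
Every trajectory satisfies, for $k\geq0$,
\begin{align}
\|w^k\|_\cH^2-\|v^{k+1}\|_\cD^2&=\|x^{k+1}-x^k\|_G^2+\rho(2-\gamma)\|r^k\|^2+2\ip{x^{k+1}}{p^{k+1}}-2\ip b{\bar y^k},\label{half1}\\
\|v^{k+1}\|_\cD^2-\|w^{k+1}\|_\cH^2&=\|d^k\|_P^2+2\ip{z^{k+1}}{q^{k+1}}.\label{half2}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{rec}, the left side of \eqref{half1} is $\|x^k\|_G^2-\|x^{k+1}\|_G^2$ plus
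\[
2\ip{r^k}{y^k+\rho Bz^k}-\rho\gamma\|r^k\|^2-2\ip{y^k}{Bz^k}
=\rho(2-\gamma)\|r^k\|^2+2\ip{r^k-Bz^k}{y^k-\rho r^k}.
\]
The last inner product is $\ip{Ax^{k+1}-b}{\bar y^k}$. The left side of \eqref{half2} is $\|z^k\|_P^2-\|z^{k+1}\|_P^2+2\ip{y^{k+1}}{Bz^{k+1}}$. In both cases \eqref{square} finishes the proof.
\end{proof}

Adding the two halves gives the familiar one-step inequality. Put $\bar w^k=(x^{k+1},z^{k+1},\bar y^k)\in\cW$ and
\[
R_k=\|x^{k+1}-x^k\|_G^2+\|d^k\|_P^2+4c\|r^k\|^2 .
\]

\begin{lemma}\label{lem:step}
For $k\ge0$ and $w\in\cW$, the iterates satisfy
\begin{equation}\label{step}
2\Gamma(\bar w^k,w)+R_k\le\|w^k-w\|_\cH^2-\|w^{k+1}-w\|_\cH^2.
\end{equation}
\end{lemma}
\begin{proof}
Add \eqref{half1} and \eqref{half2} for the trajectory $(\{w^k-w\},\,b-Ax-Bz)$. This shows that the right side of \eqref{step} is $R_k$ plus twice
\[
\ip{x^{k+1}-x}{p^{k+1}-A^\top y}+\ip{z^{k+1}-z}{q^{k+1}-B^\top y}+\ip{\bar y^k-y}{Ax+Bz-b}.
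\]
By the subgradient inequalities for $p^{k+1}$ and $q^{k+1}$, this expression is at least $\Gamma(\bar w^k,w)$.
\end{proof}

If $P\succ0$, then $R_k$ already controls $x^{k+1}-x^k$, $d^k$ and $r^k$. In that case the next lemma can be skipped, and the proof of Theorem \ref{thm:conv} read with $E_k=0$ and $R'_k=R_k$. In general, put
\[
S=P+cB^\top B\succ0,\qquad K=S+cB^\top B,\qquad E_k=\frac{2-\gamma}{2\gamma}\|d^{k-1}\|_K^2\ge0.
\]

\begin{lemma}\label{lem:indef}
For $k\ge1$, the iterates satisfy $R_k\ge R_k'+E_{k+1}-E_k$, where
\[
R_k'=\|x^{k+1}-x^k\|_G^2+\|d^k\|_S^2+c\|2r^k+Bd^k\|^2.
\]
\end{lemma}
\begin{proof}
Write $d=d^k$, $d'=d^{k-1}$ and $r=r^k$. We have
\[
q^{k+1}-q^k=Pd'-(P+\rho B^\top B)d-\rho\gamma B^\top r,\qquad P+\rho B^\top B=K+\tfrac{\rho\gamma}2B^\top B.
\]
Monotonicity of $\partial g$ gives $\ip d{q^{k+1}-q^k}\ge0$, which is the first inequality in
\[
2\|d\|_K^2+\rho\gamma\big(\|Bd\|^2+2\ip{Bd}r\big)\le2\ip d{Pd'}\le\|d\|_K^2+\|d'\|_K^2.
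\]
The second holds because its right side exceeds its left side by $\|d-d'\|_S^2+c\|B(d+d')\|^2$. Multiplying by $(2-\gamma)/(2\gamma)$, we obtain
\[
E_{k+1}-E_k\le-2c\|Bd\|^2-4c\ip{Bd}r=R_k-R_k'.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:conv}
For every $w^0$, the iterates of Algorithm 1 converge to a point of $\cW^*$.
\end{theorem}
\begin{proof}
Let $w^*\in\cW^*$. Since $\Gamma(\bar w^k,w^*)\ge0$, Lemmas \ref{lem:step} and \ref{lem:indef} give
\begin{equation}\label{fejer}
\|w^{k+1}-w^*\|_\cH^2+E_{k+1}+R_k'\le\|w^k-w^*\|_\cH^2+E_k\qquad(k\ge1).
\end{equation}
As $\cH\succ0$, the iterates are bounded and $\sum_kR_k'<\infty$. Hence $x^{k+1}-x^k$, $d^k$ and $r^k$ tend to zero, and so do $y^{k+1}-y^k$ and $E_k$.

Choose a subsequence along which $w^k\to w^\infty$. Along it, \eqref{aux} gives
\[
w^{k+1}\to w^\infty,\quad p^{k+1}\to A^\top y^\infty,\quad q^{k+1}\to B^\top y^\infty,\quad r^k\to Ax^\infty+Bz^\infty-b.
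\]
The graphs of $\partial f$ and $\partial g$ are closed, so $w^\infty$ satisfies \eqref{kkt}. We may therefore take $w^*=w^\infty$ in \eqref{fejer}. The sequence $\|w^k-w^\infty\|_\cH^2+E_k$ is then nonincreasing, and it tends to zero along the subsequence. Thus $w^k\to w^\infty$.
\end{proof}

\section{Worst-case $\mathcal O(1/t)$ convergence rates}
For $P\succeq0$, the two theorems below contain Theorems 4.1, 4.4 and 4.5 of \cite{HZL}.

\subsection{The rate in the ergodic sense}
\begin{theorem}\label{thm:erg}
Let $t\ge1$ and $w_t=\frac1{t+1}\sum_{k=0}^t\bar w^k$. Then $w_t\in\cW$ and
\begin{equation}\label{erg}
\Gamma(w_t,w)\le\frac{\|w^0-w\|_\cH^2+C}{2(t+1)}\qquad\text{for all }w\in\cW,
\end{equation}
where $C=0$ if $P\succeq0$, and $C=E_1-R_0$ otherwise.
\end{theorem}
\begin{proof}
We have $\sum_{k=0}^tR_k\ge-C$. For $P\succeq0$ this holds because each $R_k$ is nonnegative, and otherwise it follows from Lemma \ref{lem:indef}. Now sum \eqref{step} over $k=0,\dots,t$, and use $\cH\succ0$ and the convexity of $\cW$ and of $\Gamma(\cdot,w)$.
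\end{proof}

\subsection{The rate in the nonergodic sense}
\begin{theorem}\label{thm:nonerg}
Let $P\succeq0$, $w^*\in\cW^*$ and $\sigma_\gamma=\min\{1,(2-\gamma)/\gamma\}$. Then $\|w^{k+1}-w^k\|_\cH$ is nonincreasing in $k$, and
\begin{equation}\label{nonerg}
\|w^{t+1}-w^t\|_\cH^2\le\frac{\|w^0-w^*\|_\cH^2}{\sigma_\gamma t}\qquad(t\ge1).
\end{equation}
\end{theorem}
\begin{proof}
We apply Lemma \ref{lem:half} to the trajectories $(\{w^{k+1}-w^k\},0)$ and $(\{w^k-w^*\},0)$. For both, every term on the right of \eqref{half1} and \eqref{half2} is nonnegative, by Lemma \ref{lem:opt}, \eqref{kkt} and monotonicity. The first trajectory gives
\begin{equation}\label{chain}
\|w^1-w^0\|_\cH^2\ge\|v^2-v^1\|_\cD^2\ge\|w^2-w^1\|_\cH^2\ge\|v^3-v^2\|_\cD^2\ge\cdots.
\end{equation}
For the second, put $v^*=(x^*,z^*,y^*+\rho Bz^*)$ and add \eqref{half2} at index $k-1$ to \eqref{half1} at index $k\ge1$:
\begin{align*}
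\|v^k-v^*\|_\cD^2-\|v^{k+1}-v^*\|_\cD^2&\ge\|x^{k+1}-x^k\|_G^2+\|d^{k-1}\|_P^2+\rho(2-\gamma)\|r^k\|^2\\
&\ge\sigma_\gamma\|v^{k+1}-v^k\|_\cD^2.
\end{align*}
The last step uses $v^{k+1}-v^k=(x^{k+1}-x^k,\,d^{k-1},\,-\rho\gamma r^k)$. By \eqref{chain}, this estimate, and \eqref{half1} at index $0$, in that order,
\[
\sigma_\gamma t\,\|w^{t+1}-w^t\|_\cH^2\le\sigma_\gamma\sum_{k=1}^t\|v^{k+1}-v^k\|_\cD^2\le\|v^1-v^*\|_\cD^2\le\|w^0-w^*\|_\cH^2.\qedhere
\]
\end{proof}

\begin{remark}\label{rem}
The bound in \cite[Theorem 4.5]{HZL} is \eqref{nonerg} with an extra term $\|z^1-z^0\|^2/t$ on the right, whose weight is printed as $\cH$ and derived as $P_m$. For $P\succeq0$, \eqref{nonerg} implies it under either reading. For indefinite $P$ that bound is false in general, even under \eqref{cond} (Example \ref{ex:div}). In that case \eqref{fejer} still gives $\sum_k\|w^{k+1}-w^k\|_\cH^2<\infty$, and hence $\min_{k\le t}\|w^{k+1}-w^k\|_\cH^2=\mathcal O(1/t)$. We make no claim there about a last-iterate rate with a larger constant.
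\end{remark}

\section{Counterexamples}
We first show that Theorem \ref{thm:conv} covers every choice of parameters for which Theorem 3.1 of \cite{HZL} is true. Linear examples are used for the same purpose in \cite{HMY,JWC}.

\begin{proposition}\label{prop}
Fix $\rho>0$, $\gamma\in(0,2)$ and matrices $A_i,P_i$ satisfying \eqref{old} but not \eqref{cond}. Then there are an instance of \eqref{prob} with $\cW^*\neq\emptyset$ and a starting point for which \eqref{scheme} is undefined or does not converge.
\end{proposition}
\begin{proof}
Choose $e\ne0$ with $\|e\|_P^2+c\|Be\|^2\le0$. By \eqref{old}, $Be\ne0$. Scale $e$ so that $\|Be\|=1$, and put $\pi=\|e\|_P^2\le-c$. Take all $\vartheta_i=0$, $b=0$, $\cX_i=\{0\}$ for $i<m$, and $\cX_m=\R e$. Then $0\in\cW^*$.

If $\pi\le-\rho$, start from $(0,0,Be)$. Up to a constant, the objective of the $x_m$-subproblem at $\tau e$ is $(\rho+\pi)\tau^2/2-\tau$, which has no minimizer.

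If $-\rho<\pi\le-c$, that subproblem is strictly convex. Put $\eta(\lambda)=\rho\gamma/(1-\lambda)-\rho$. The function $\lambda\eta(\lambda)/(\lambda-1)$ equals $-c$ at $\lambda=-1$ and tends to $-\rho$ as $\lambda\to-\infty$, so it equals $\pi$ at some $\lambda\le-1$. The sequence
\begin{equation}\label{orbit}
w^k=\lambda^k\big(0,\,e,\,\eta(\lambda)Be\big)
\end{equation}
has $r^k=\lambda^kBe$ and $s^k=\rho\gamma r^k/(1-\lambda)$, so it satisfies \eqref{rec}. It also satisfies the optimality condition on $\R e$, since $\ip e{q^{k+1}}=\lambda^k\big(\lambda\eta(\lambda)-\pi(\lambda-1)\big)=0$. Hence it is generated by \eqref{scheme}, and it does not converge.
\end{proof}

In the next two examples $m=2$, all variables are scalars, $A=B=\rho=\gamma=1$ and $b=0$. Then $\cH=\operatorname{diag}(G,1+P,1)$. Condition \eqref{old} requires $P>-1$, whereas \eqref{cond} requires $P>-1/4$.

\begin{example}\label{ex:div}
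Take $G=1$ and the instance in the proof above. For any $\lambda<0$, the sequence \eqref{orbit} is generated with $P=-\lambda^2/(1-\lambda)^2$. In particular, $P=-4/9$ satisfies \eqref{old} and, after scaling, produces the unbounded iterates $w^k=(-2)^k(0,3,-2)$.

For $-1<\lambda<0$, condition \eqref{cond} holds and $\|w^3-w^2\|_\cH^2=(1-\lambda)^2\lambda^4\|w^0\|_\cH^2$. The factor tends to $4$ as $\lambda\to-1$. With $t=2$ and $w^*=0$, the nonergodic bound of \cite{HZL} is at most $\frac52\|w^0\|_\cH^2$ under either reading in Remark \ref{rem}. So it fails for $\lambda$ near $-1$.
\end{example}

\begin{example}
Take $\vartheta_1(x)=\max\{x,0\}$, $\cX_1=\R$, $\vartheta_2=0$, $\cX_2=\{0\}$, $G=1/10$ and $P=-1/5$, so that \eqref{cond} holds. From $w^0=(-1,1,0)$ we get $w^1=(-1,0,1)$, $\bar w^0=(-1,0,0)$ and $\bar w^1=(0,0,1)$. For $w=(0,0,1)$,
\[
\Gamma(w_1,w)=\tfrac12>\tfrac{19}{40}=\tfrac14\|w^0-w\|_\cH^2.
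\]
Thus the constant $C$ in \eqref{erg} cannot be omitted for indefinite $P$.
\end{example}

\section{Conclusions}
The analysis of the multi-block L-GADMM rests on the two identities \eqref{half1} and \eqref{half2}. Comparing the iterates with a solution gives convergence, comparing them with an arbitrary point gives the ergodic rate, and comparing them with their own shift leads to the nonergodic rate. One further use of monotonicity extends convergence and the ergodic rate to the range \eqref{cond}, which is the exact range of validity of the convergence theorem in \cite{HZL}.

\end{document}
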